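# Query Lower Bounds for Linear Private Matrix Multiplication with Colluding Workers and Aligned Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the queries in Private and Secure Matrix Multiplication (PSMM) and Fully Private Matrix Multiplication (FPMM). A master selects one of $V$ public matrices, each cut into $L$ blocks, and hides its choice perfectly from any $T$ of $N$ workers. Each worker forms one linear combination of the blocks. For $T=1$, queries of $V$ field elements suffice. The strategies of Zhu and Li tolerate collusion but send at least $VL$ elements, and their paper leaves it unclear whether the short queries extend to $T\ge2$.

We show that they do not, if the strategy reproduces a linear Secure Matrix Multiplication (SMM) encoding with $T$ masks. For $T\ge2$ and $V\ge2\lceil T/L\rceil+2$, every such strategy needs queries of $VL/4-\log_2N$ bits, even if the encoding is secret and random. The proof finds a configuration of joints, in the sense of incidence geometry, among the possible queries. It also bounds the work of reading a linearly preprocessed library. For Reed–Solomon interference, fixed $T$ and $N$ polynomial in $L$, a bound of $\Omega(L)$ bits persists up to $2T-2$ interference dimensions. This range is best possible: with $2T-1$ dimensions, we construct queries of $2V\lceil\sqrt L\rceil$ elements for the outer-product partition.

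## I. Introduction

Coded computing lets a master distribute a matrix product over workers that may be slow or curious. In PSMM, the master holds a confidential matrix $\mathbf A$ and wants $\mathbf{AB}^{(\theta)}$, where $\mathbf B^{(\theta)}$ belongs to a public library of $V$ matrices and $\theta$ must stay private. In FPMM, the first factor is selected privately from a library as well. Each $\mathbf B^{(v)}$ is cut into $L=pn$ blocks, and a query tells each worker how to combine the $VL$ blocks.

Without collusion, Kim and Lee [2] send one evaluation point per library matrix. A worker that has tabulated the evaluations then adds up only $V$ blocks. Zhu and Li [1] handle $T$ colluding workers by making the encoded library imitate an SMM encoding, with the undesired matrices in the role of its $T$ masks. They keep the recovery threshold of the SMM strategy, but their queries have a coefficient for every block, and each worker reads the whole library. They note that it is unclear how to extend the earlier design to colluding workers [1, Sec. VII]. This leads to the question:

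*Can the short queries of the non-colluding strategies withstand collusion while keeping the structure of an SMM strategy?*

We prove that they cannot, already for two colluding workers. Throughout, privacy is perfect and each worker forms one linear combination of the library blocks. Our contributions are as follows, where lower bounds omit an additive $\log_2N$.

- For $T\ge2$ and $V\ge2\lceil T/L\rceil+2$, every query design built on a linear SMM encoding with $T$ masks needs $VL/4$ bits. The coefficient vectors of [1] are therefore optimal in length up to a factor $O(\log q)$ over $\mathbb F_q$. A corresponding bound holds for the number of stored blocks a worker reads.
- For two one-dimensional partitions, with enough workers and a large enough library, $\Omega(VL)$ bits are needed by *every* bilinear PSMM strategy that attains the threshold of [1].
- For Reed–Solomon interference and fixed $T$, the query length stays $\Omega(L)$ up to $2T-2$ interference dimensions. For $p=1$ and $2T-1$ dimensions, $O(V\sqrt L)$ field elements suffice.

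### A. Related Work

*Private matrix multiplication.* The queries of [2] are also used in [3], [4], [5], always for $T=1$. Zhu, Li and Li [6] treat colluding workers with coded storage, using $Vn$ query elements and $T+p-1$ interference dimensions. The converses for linear SMM in [7], [8] concern the number of workers. We are not aware of an earlier query lower bound for PSMM or FPMM.

*Private information retrieval.* Bounds linear in the number of files are classical for two servers with one-symbol linear answers [9], [10], [11]. Tian, Sun and Chen [12] attain the non-colluding capacity with about $V\log_2N$ query bits per server. Preprocessing and access cost are studied in [13], [14]. Shortening queries by multiplying shares is a standard technique [9], [15]. We apply it to the block index.

*Joints.* Our main tool is the polynomial argument for the joints problem, due to Guth and Katz [16] and simplified by Kaplan, Sharir and Shustin [17] and by Quilodrán [18].

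### B. Organization

Section II gives the model and Section III the polynomial argument. Section IV states the results, which are proved in Sections V and VI and the Appendix. Section VII compares them with earlier strategies, and Section VIII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\langle\cdot\rangle$ for linear span. Logarithms have base 2. A *point* and a *line* of a vector space are subspaces of dimension 1 and 2. A *form* is a homogeneous polynomial.

## II. Problem Formulations

### A. PSMM and FPMM

The matrix $\mathbf A\in\mathbb F_q^{\lambda\times\omega}$ is cut into $m\times p$ blocks. Each $\mathbf B^{(v)}\in\mathbb F_q^{\omega\times\gamma}$ is cut into $p\times n$ blocks $\mathbf B^{(v)}_1,\dots,\mathbf B^{(v)}_L$. Worker $i\in[N]$ receives a share $\widetilde{\mathbf A}_i$ and a query. The queries are generated independently of the matrices.

By any deterministic rule, the worker turns its query into a vector $\mathbf g_i\in\mathbb F_q^{VL}$ and forms
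$$\widetilde{\mathbf B}_i=\sum_{v\in[V]}\sum_{j\in[L]}g_{i,v,j}\,\mathbf B_j^{(v)}.$$
Its response depends on this library only through $\widetilde{\mathbf B}_i$. Any $T<N$ workers learn nothing about $\mathbf A$ or $\theta$. For all inputs, the master recovers $\mathbf{AB}^{(\theta)}$ from any $K$ responses, and it may use its own randomness to do so.

Let $M$ be the largest number of values that $\mathbf g_i$ takes at one worker. A fixed-length query needs at least $\log M$ bits.

We call the $L$ coordinates belonging to $\mathbf B^{(v)}$ *segment* $v$, and write $\mathcal S_v$ for the subspace supported on them. A *$\theta$-realization* is a value of $(\mathbf g_1,\dots,\mathbf g_N)$ that has positive probability under the index $\theta$. Every strategy has two properties.

- **R1.** The joint law of the vectors of any $T$ workers does not depend on $\theta$.
- **R2.** In a $\theta$-realization, the span of any $K$ vectors contains $\mathcal S_\theta$.

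R1 follows from privacy. If R2 failed, two libraries with different $\mathbf B^{(\theta)}$ would give the same $K$ responses, although their products differ for some $\mathbf A$.

In FPMM, fixing the index of the first factor gives R1 and R2 again. Theorems 1–3 therefore apply to both problems. By transposition they also apply to the library of first factors, with $L=mp$.

### B. Alignment of the Interference

**Definition 1.** A strategy is *$\nu$-aligned* if, in every $\theta$-realization, the vectors $\mathbf g_i$ have rank at most $\nu$ after segment $\theta$ is deleted. It is *polynomially $\nu$-aligned* if these shortened vectors equal $w_i\mathbf z(\alpha_i)$, where the $\alpha_i$ are distinct, the $w_i$ are nonzero, and $\mathbf z$ is a vector polynomial of degree less than $\nu$.

**Definition 2.** A strategy is *SMM-based* if every $\theta$-realization can be written as
$$\mathbf g_i=\mathbf b_i+\sum_{t=1}^Tc_{i,t}\,\mathbf z_t,\qquad \mathbf b_i\in\mathcal S_\theta,\quad \mathbf z_t\in\mathbb F_q^{VL},\tag{1}$$
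where every linear relation among at most $T$ of the rows $\mathbf c_i=(c_{i,t})_t$ also holds among the corresponding $\mathbf b_i$. It has *MDS masks* if any $T$ rows $\mathbf c_i$ are independent.

The condition on relations says exactly that $(\mathbf b_i,\mathbf c_i)_i$ is a $T$-secure linear encoding with $T$ masks; see [8, Thm. 2]. In both definitions, all coefficients may depend on $\theta$ and on the realization. This freedom matters, since the short queries of [2] rely on secret evaluation points.

All strategies of [1] are SMM-based with MDS masks. Every SMM-based strategy is $T$-aligned.

## III. Preliminaries: The Polynomial Method

The next two lemmas are the argument of [17], [18] in the form we need. For a form $P$, let $dP_{\mathbf u}(\mathbf y)$ be its derivative at $\mathbf u$ in direction $\mathbf y$.

**Lemma 1.** Let $P$ be a nonzero form of least degree that vanishes identically on every member of a nonempty family of subspaces. Then some partial derivative of $P$ does not vanish identically on every member.

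*Proof.* Otherwise all partial derivatives are zero, by minimality. Since $\mathbb F_q$ is perfect, $P=P_0^{\chi}$, where $\chi$ is the characteristic. As $\deg P\ge1$, the form $P_0$ has smaller degree. It vanishes on the family, a contradiction. ∎

Put
$$\Gamma(L,r)=\frac1{L+1}\binom{L+r}{L}.$$
The values $\Gamma(L,L)$ and $\Gamma(L,L+2)$ are the $L$-th and $(L+1)$-th Catalan numbers. Hence $\Gamma(L,L)\ge2^{L-1}$ and $\Gamma(L,L+2)\ge2^L$.

**Lemma 2 (Joints).** Let $\mathcal P\neq\emptyset$ be a set of points and $\mathcal L$ a set of lines in a space $\mathcal U$ of dimension $L+2$. Suppose that each line of $\mathcal L$ contains at least $r$ points of $\mathcal P$, and that the lines of $\mathcal L$ through each point of $\mathcal P$ span $\mathcal U$. Then $|\mathcal L|\ge\Gamma(L,r)$.

*Proof.* The forms of degree $r-1$ make up a space of dimension $\binom{L+r}{L+1}=r\,\Gamma(L,r)$. Vanishing identically on a line imposes $r$ linear conditions. So if $|\mathcal L|<\Gamma(L,r)$, a nonzero form $P$ of least degree vanishing on $\mathcal P$ has degree at most $r-1$.

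On each line of $\mathcal L$ it has $r$ zeros, and hence vanishes identically. For $\mathbf u$ in a point of $\mathcal P$, the functional $dP_{\mathbf u}$ therefore kills every line of $\mathcal L$ through that point. Thus $dP_{\mathbf u}=0$, contradicting Lemma 1. ∎

## IV. Main Results

Throughout, $T\ge2$, $L=pn$ and $\tau=\lceil T/L\rceil$.

**Theorem 1.** If $V\ge\tau+2$, every SMM-based strategy satisfies
$$\log M\ \ge\ \frac{V-\tau-1}{2}\,\log\Gamma(L,r)-\log N$$
with $r=L+2$. With MDS masks, the same holds with $r=N-T+2$. In particular, $\log M\ge VL/4-\log N$ whenever $V\ge2\tau+2$.

Theorem 1 is proved in Section V-B.

*Remark 1.* Fix $\varepsilon>0$, and let $V\ge2\tau+2$, $N\ge\max\{2T,L^{1+\varepsilon}\}$ and $L$ be large. Since $\binom{L+r}L\ge(r/L)^L$, MDS masks force $\log M=\Omega(VL\log N)$. The explicit strategies of [1] work with $q=O(N)$ and have $M\le q^{VL}$. In this range they are optimal in their class up to a constant factor.

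**Corollary 1.** Suppose each worker stores $\sigma VL$ fixed linear combinations of library blocks, where $\sigma\ge1$, and forms $\widetilde{\mathbf B}_i$ as a linear combination of at most $s$ of them. Then
$$\max\{s,V\}\ \ge\ \frac{\log M}{\log(3\sigma Lq)}.$$

*Proof.* We may assume $s\le\sigma VL$. With $s'=\max\{s,V\}$, we have $M\le\binom{\sigma VL}{s'}q^{s'}\le(3\sigma Lq)^{s'}$. ∎

*Remark 2.* In the setting of Remark 1, with $q$ and $\sigma$ polynomial in $N$, this gives $s=\Omega(VL)$. Some query then makes a worker read $\Omega(V\omega\gamma)$ symbols. So such preprocessing cannot remove the term $V\omega\gamma$ from the worker complexity in [1, Table II]. For $T=1$, a table of $q$ evaluations per matrix lowers this term to $V\omega\gamma/L$.

With more workers and a larger library, the SMM structure can be dropped.

**Theorem 2.** If $L\ge2$, $N\ge8K+T$ and $V\ge\tau+32L$, every $T$-aligned strategy satisfies
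$$\log M\ \ge\ \frac{(V-\tau-2)(L-1)}{10}-\log N.$$

Theorem 2 is proved in Section V-C. For two partitions, the recovery threshold itself forces alignment. Call a PSMM strategy *bilinear* if the following hold:

- each $\widetilde{\mathbf A}_i$ is a nonzero linear combination of blocks of $\mathbf A$ and independent uniform masks;
- the responses are $\widetilde{\mathbf A}_i\widetilde{\mathbf B}_i$, and the master decodes by linear combinations of them;
- the coefficients may be secret and random, but they are independent of the matrices and masks, and every value of them encodes $\mathbf A$ $T$-securely.

**Corollary 2.** Let $m=p=1$ or $m=n=1$, and let $K=2L+2T-1$, the threshold attained in [1]. If $L\ge3$, $N\ge K^2$ and $V\ge\tau+32L$, then every bilinear PSMM strategy with threshold $K$ satisfies the bound of Theorem 2.

Corollary 2 is proved in the Appendix. We next allow more interference.

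**Theorem 3.** Let $T\le\nu\le2T-2$ and $k=\nu-T+1$, and assume $\Lambda=(V-1)L-T\ge0$. Every polynomially $\nu$-aligned strategy satisfies
$$\log M\ \ge\ \frac Dk\log\Big(1+\frac{\Lambda}{D+k}\Big)-\log N$$
for every integer $0\le D\le(N-T)/(2k)$.

**Theorem 4.** Let $p=1$, $d\ge1$ and $\nu=d(T-1)+1$, and put
$$K=(m+1)(n+T)-1+m(d-1)(T-1).$$
If $q>N\ge K$, there is a polynomially $\nu$-aligned bilinear PSMM strategy with threshold $K$ whose queries have at most $dV\lceil n^{1/d}\rceil$ field elements.

Theorems 3 and 4 are proved in Sections VI-A and VI-B.

*Remark 3.* R2 gives $N\ge L$, so for $L\ge T$ Theorem 3 applies with $D=\lfloor(L-T)/(2k)\rfloor$. For fixed $T$, fixed $V\ge2$ and $N$ polynomial in $L$, it yields $\log M=\Omega(L)$. Theorem 4 with $d=2$ and $q=O(N)$ yields $\log M=O(\sqrt L\log L)$ at $\nu=2T-1$. The range of $\nu$ in Theorem 3 therefore cannot be extended.

## V. Lower Bounds with $T$ Interference Dimensions

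We first illustrate why a second colluding worker matters.

**Example 1.** For $T=1$, follow [2] and let segment $v$ of $\mathbf g_i$ be $(x_{i,v},x_{i,v}^2,\dots,x_{i,v}^L)$. For $v\ne\theta$, all workers get the same random value $x_{i,v}$. For $v=\theta$, they get distinct random values. One worker sees $V$ independent uniform values, but two workers find $\theta$ at once.

Now take any $2$-aligned strategy with $T=2$, and keep only the first $v$ segments. If $\theta>v$, all $N$ vectors lie on one line. If $\theta=v$, their span contains $\mathcal S_v$. Two workers cannot tell these cases apart, so each pair that occurs belongs to configurations of both kinds. The first kind supplies lines with many points, and the second supplies many directions through each point, as Lemma 2 requires.

### A. Reduction to Two Colluding Workers

**Lemma 3.** If $V\ge\tau$, then in some realization the vectors of some $T$ workers are independent on the first $\tau$ segments.

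*Proof.* Truncate all vectors to these segments. Among all realizations and all sets of $T$ workers, choose vectors of largest rank $\rho$, and suppose $\rho<T$. By R1 they extend to a $\theta$-realization for each $\theta\le\tau$. By maximality, that whole realization has rank $\rho$, so it has the same span as the chosen vectors. By R2, this span contains $\mathcal S_\theta$. Hence $\rho=\tau L\ge T$, a contradiction. ∎

In particular, no strategy is $(T-1)$-aligned when $V>\tau$.

Take $T-2$ of the workers in Lemma 3, and condition on their vectors having the values given there. By R1, this event has the same positive probability for all $\theta$. For the rest of this section, all realizations satisfy it. Call the other $N'=N-T+2$ workers *free*.

Let $\mathcal A$ be the span of the fixed vectors. For $\tau\le v\le V$, let $\mathcal E_v$ be the space of the first $v$ segments modulo the truncation of $\mathcal A$. Let $\mathbf x_i^v$ be the image of $\mathbf g_i$ in $\mathcal E_v$. The fixed vectors are independent on the first $\tau$ segments. So for $v>\tau$, the kernel of the surjection $\mathcal E_v\to\mathcal E_{v-1}$ is a copy of $\mathcal S_v$, which we denote by the same symbol.

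A $T$-aligned strategy now has the following properties.

- **F1.** The joint law of the vectors of two free workers does not depend on $\theta$.
- **F2.** In a $v$-realization with $v>\tau$, the span of the free vectors $\mathbf x_i^v$ contains $\mathcal S_v$. So does the span of any $K$ of them.
- **F3.** In a $\theta$-realization with $\theta>v\ge\tau$, the vectors $\mathbf x_i^v$ span at most two dimensions.

### B. SMM-Based Strategies

We prove Theorem 1. Call a pair of free workers in a realization *regular* if $\mathbf x_i^\tau$ and $\mathbf x_j^\tau$ are independent. Let $\mathcal L_v$ be the set of lines $\langle\mathbf x_i^v,\mathbf x_j^v\rangle$ of all regular pairs in all realizations. By Lemma 3, $\mathcal L_\tau\ne\emptyset$.

Consider a $\theta$-realization with $\theta>\tau$ that contains a regular pair. For distinct free workers $l,l'$ and $a\in\mathbb F_q$, we claim that
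$$\mathbf x_l^\tau=a\,\mathbf x_{l'}^\tau\quad\Longrightarrow\quad\mathbf g_l-a\,\mathbf g_{l'}\in\mathcal A.\tag{2}$$
Indeed, the realization has rank $T$ on the first $\tau$ segments, so the $\mathbf z_t$ in (1) are independent there. The premise is a relation among at most $T$ workers on those segments. It therefore holds among their rows $\mathbf c_i$, then among their $\mathbf b_i$, and then among their $\mathbf g_i$. With MDS masks no such relation exists, so all pairs in the realization are regular.

Fix $\tau<v<V$ and $\Pi\in\mathcal L_{v-1}$. Let $\mathcal U$ be the preimage of $\Pi$ in $\mathcal E_v$, which has dimension $L+2$. Let $\mathcal L$ be the set of lines in $\mathcal L_v$ that map onto $\Pi$. Let $\mathcal P$ be the set of points $\langle\mathbf x_i^v\rangle$ belonging to regular pairs whose line is in $\mathcal L$. Both sets are nonempty. We verify the hypotheses of Lemma 2.

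*The lines through a point span $\mathcal U$.* Let the point $\langle\mathbf x_i^v\rangle$ come from the regular pair $(i,j)$. By F1, extend this pair to a $v$-realization. By F3, its vectors in $\mathcal E_{v-1}$ span exactly $\Pi$. By F2, its vectors in $\mathcal E_v$ then span $\mathcal U$.

Take any other free worker $l$. If $(i,l)$ is regular, then $\langle\mathbf x_i^v,\mathbf x_l^v\rangle\in\mathcal L$. If not, then $\mathbf x_l^v\in\langle\mathbf x_i^v\rangle$ by (2). So the lines of $\mathcal L$ through the point span $\mathcal U$.

*Each line contains $r$ points.* Let $\ell\in\mathcal L$, and extend a regular pair that defines it to a $V$-realization. By F3, all $\mathbf x_l^v$ lie in $\ell$. By F2 and F3, the vectors $\mathbf x_l^V$ span $L+2$ dimensions.

Choose $L+2$ workers whose vectors in $\mathcal E_V$ are independent. By (2), any two of them form a regular pair. They give $L+2$ distinct points of $\mathcal P$ on $\ell$. With MDS masks, all $N'$ free workers give distinct points of $\mathcal P$ on $\ell$.

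By Lemma 2, each $\Pi\in\mathcal L_{v-1}$ has at least $\Gamma(L,r)$ preimages in $\mathcal L_v$. A line is determined by two workers and their vectors, so
$$\Gamma(L,r)^{V-\tau-1}\ \le\ |\mathcal L_{V-1}|\ \le\ (NM)^2.$$
This proves Theorem 1. ∎

### C. Arbitrary $T$-Aligned Strategies

We prove Theorem 2. Implication (2) can now fail in some realizations, so we count by entropy and discard the exceptions.

Choose free workers $i,j$ independently and uniformly, and put $\ell_v=\langle\mathbf x_i^v,\mathbf x_j^v\rangle$. By F1, probabilities concerning this pair may be computed under any $\theta$. Let $\delta=K/N'\le1/8$.

Say that the pair *exposes* $u>\tau$ if $\ell_V$ meets the image of $\mathcal S_u$ in $\mathcal E_V$ nontrivially. These images are independent subspaces, so a pair exposes at most two indices. After reordering the segments beyond $\tau$, we may assume that
$$\Pr[\text{the pair exposes }V]\ \le\ \frac2{V-\tau}\ \le\ \frac1{16L}.\tag{3}$$

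Fix $v$ with $\tau+2\le v<V$, and let $h=H(\ell_v\mid\ell_{v-1})$. We show that $h\ge(L-1)/5$.

When $\dim\ell_{v-1}=2$, the outcome defines a *marked point* $(\ell_{v-1},\langle\mathbf x_i^v\rangle)$, a line $\ell_v$, and an incidence between them. Give each incidence its probability as its weight.

The total weight is at least $1-2\delta$. To see this, take $\theta=\tau+1$. By F2 and $L\ge2$, each of the events $\mathbf x_i^{\tau+1}=0$ and $\mathbf x_j^{\tau+1}\in\langle\mathbf x_i^{\tau+1}\rangle$ has probability at most $\delta$.

First delete each line whose conditional probability, given its image in $\mathcal E_{v-1}$, is below $2^{-5h}$. By Markov's inequality, this removes weight at most $1/5$. Then apply the following two rules as long as possible. Deleting an object also deletes its incidences.

1. Delete a marked point if the span of its remaining incident lines does not contain $\mathcal S_v$. Record that span.
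2. Delete a line if it has fewer than $L$ remaining incident points. Record those points.

*Weight removed by rule 1.* Take $\theta=v$. If $\dim\ell_{v-1}=2$, then by F3 $\ell_{v-1}$ is the span of the whole realization in $\mathcal E_{v-1}$. So the realization and $i$ determine the marked point and its recorded span, if there is one. The incidence is removed by rule 1 only if $\mathbf x_j^v$ lies in that span. By F2, fewer than $K$ workers $j$ qualify. The removed weight is at most $\delta$.

*Weight removed by rule 2.* Take $\theta=V$. If $\dim\ell_{v-1}=2$, then by F3 $\ell_v$ is the span of the whole realization in $\mathcal E_v$. So the realization determines the recorded points, if there are any. Moreover, its span in $\mathcal E_{V-1}$ maps isomorphically onto $\ell_v$.

For each recorded point $X$, consider the group of workers $l$ with $\langle\mathbf x_l^v\rangle=X$. Choose a most frequent value of $\langle\mathbf x_l^V\rangle$ in the group, and let $t_X$ be the number of members with a different value. The chosen values span fewer than $L$ dimensions. By F2, fewer than $K$ workers in all take them.

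Two members of a group have proportional vectors in $\mathcal E_{V-1}$. If their points in $\mathcal E_V$ differ, they expose $V$. Each member differs from at least $t_X$ others, so the group contains at least $t_X^2$ ordered exposing pairs. By Cauchy–Schwarz and (3),
$$\mathbb E\Big[\Big(\sum_X\frac{t_X}{N'}\Big)^2\Big]\ \le\ L\cdot\mathbb E\Big[\sum_X\frac{t_X^2}{N'^2}\Big]\ \le\ \frac1{16}.$$
An incidence is removed by rule 2 only if $i$ belongs to one of the groups. The removed weight is therefore at most $\delta+1/4$.

Since $4\delta+1/5+1/4<1$, some incidence survives. Let $\Pi$ be the image of its line in $\mathcal E_{v-1}$. The surviving points and lines over $\Pi$ satisfy Lemma 2 with $r=L$, and there are at most $2^{5h}$ such lines. Hence $5h\ge\log\Gamma(L,L)\ge L-1$.

Finally, $\ell_{v-1}$ is a function of $\ell_v$, so the chain rule gives
$$2\log(NM)\ \ge\ H(\ell_{V-1})\ \ge\ \frac{(V-\tau-2)(L-1)}5.$$
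This proves Theorem 2. ∎

## VI. Strategies with More Interference Dimensions

### A. Lower Bound up to $2T-2$ Dimensions

We prove Theorem 3. We replace points by spans of $k$ vectors and differentiate as in Terracini's classical lemma on secant varieties.

Since $k\le T-1$, we may fix the vectors of $T-k-1$ workers at any values of positive probability. Call the other $N'=N-T+k+1$ workers free. By R1, the conditional law of any $k+1$ free vectors does not depend on $\theta$.

Let $\mathcal E$ be the space of the first $V-1$ segments modulo the truncated fixed vectors. Let $\mathbf x_i$ be the image of $\mathbf g_i$ in $\mathcal E$. Then $\dim\mathcal E\ge\Lambda+k$.

In a $V$-realization, the image in $\mathcal E$ of the polynomial $\mathbf z$ of Definition 1 vanishes at the evaluation points of the fixed workers. Dividing out these roots gives, for each free worker,
$$\mathbf x_i=w_i'\,\mathbf y(\alpha_i),\qquad w_i'\ne0,\qquad\deg\mathbf y\le2k-1.\tag{4}$$

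Let $\mathcal F$ be the family of spans of $k$ free vectors $\mathbf x_i$ from a common realization. Then $|\mathcal F|\le(NM)^k$. We claim that no nonzero form of degree at most $D$ vanishes identically on every member of $\mathcal F$. Suppose otherwise, and let $P$ be such a form of least degree.

Fix a $V$-realization and consider
$$\Phi(\mathbf a,\boldsymbol\beta)=P\Big(\sum_{t=1}^ka_t\,\mathbf y(\beta_t)\Big).$$
It vanishes identically in $\mathbf a$ whenever all $\beta_t$ are evaluation points of free workers. Its degree in each $\beta_t$ is at most $(2k-1)D<N'$. Hence $\Phi=0$.

Take distinct free workers $i_1,\dots,i_k$, and let $\mathbf u=\sum_ta_t\mathbf y(\alpha_{i_t})$ with indeterminates $a_t$. Differentiating $\Phi$ in $a_t$ and in $\beta_t$ gives
$$dP_{\mathbf u}(\mathbf y(\alpha_{i_t}))=0,\qquad a_t\,dP_{\mathbf u}(\mathbf y'(\alpha_{i_t}))=0.$$
Thus $dP_{\mathbf u}(\mathbf y(x))$ has $k$ double roots. By (4) it is zero. So for every free worker $l$,
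$$dP_{\mathbf u}(\mathbf x_l)=0\quad\text{identically for }\mathbf u\in\langle\mathbf x_{i_1},\dots,\mathbf x_{i_k}\rangle.\tag{5}$$

Statement (5) involves at most $k+1$ free workers. By privacy, it holds in every realization, for every $\theta$.

Now fix a member of $\mathcal F$. For each $\theta<V$, extend its $k$ vectors to a $\theta$-realization. By (5) and R2, $dP_{\mathbf u}$ kills the image of $\mathcal S_\theta$. These images span $\mathcal E$, so all partial derivatives of $P$ vanish identically on the member. This contradicts Lemma 1 and proves the claim.

Vanishing on one member of $\mathcal F$ imposes at most $\binom{D+k-1}{D}$ conditions on a form of degree $D$. Therefore
$$(NM)^k\ \ge\ \frac{\binom{D+\Lambda+k-1}{D}}{\binom{D+k-1}{D}}\ =\ \prod_{t=1}^D\Big(1+\frac\Lambda{k-1+t}\Big)\ \ge\ \Big(1+\frac\Lambda{D+k}\Big)^D.$$
This proves Theorem 3. ∎

### B. Short Queries from $2T-1$ Dimensions On

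We prove Theorem 4, beginning with a small case.

**Example 2.** Let $m=p=1$, $n=6$ and $T=2$. For each library matrix, a worker receives the values of three functions $y_1,y_2,y_3$ at its evaluation point. It uses $y_1,\ y_2,\ y_3,\ y_1y_3,\ y_2y_3,\ y_3^2$ as its six coefficients.

For an undesired matrix, each $y_e$ is a random polynomial of degree at most 1, so the interference has degree at most 2. For the desired matrix, $x^{-e}$ is added to $y_e$. The six coefficients then have poles of orders $1,\dots,6$, which separates the six blocks. The query is half as long as in [1], and the threshold rises from 15 to 16.

In general, let $w=\lceil n^{1/d}\rceil$ and
$$\mathcal I=[w]\cup\{c\,w^t:\ 1\le c<w,\ 1\le t<d\},\qquad|\mathcal I|\le dw.$$
Expanding $j-1$ in base $w$ writes each $j\in[n]$ as the sum of a multiset $\mathcal I_j$ of at most $d$ elements of $\mathcal I$. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$.

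*Sharing.* For $v\in[V]$ and $e\in\mathcal I$, draw independent uniform polynomials $z_{v,e}$ of degree less than $T$. Put
$$y_{v,e}(x)=z_{v,e}(x)+\mathbb 1[v=\theta]\,x^{-e}.$$
The query of worker $i$ consists of the $V|\mathcal I|$ values $y_{v,e}(\alpha_i)$. Its share is $f(\alpha_i)$, where
$$f(x)=\sum_{a=1}^m\mathbf A_a\,x^{(a-1)(n+\nu)}+\sum_{t=1}^T\mathbf Z_t\,x^{(m-1)(n+\nu)+n+t-1}$$
and the $\mathbf Z_t$ are independent uniform masks. This is the first encoding in [1, Lemma 2], with wider gaps.

*Computation.* Worker $i$ returns $f(\alpha_i)h(\alpha_i)$, where
$$h(x)=x^n\sum_{v=1}^V\sum_{j=1}^n\mathbf B_j^{(v)}\prod_{e\in\mathcal I_j}y_{v,e}(x).$$
For $v\ne\theta$, the product is a polynomial of degree less than $\nu$. The strategy is therefore polynomially $\nu$-aligned. For $v=\theta$, the product is $x^{-j}$ plus terms with exponents from $-j+1$ to $\nu-1$. Hence
$$h(x)=\sum_{j=1}^n\mathbf B_j'\,x^{n-j}+x^n\mathbf W(x),\qquad\deg\mathbf W<\nu.$$
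Here $\mathbf B'_j$ is $\mathbf B_j^{(\theta)}$ plus a combination of the blocks $\mathbf B_{j'}^{(\theta)}$ with $j'>j$, whose coefficients the master knows.

*Reconstruction.* The degree of $fh$ is at most $m(n+\nu)+n+T-2=K-1$, so any $K$ responses determine it. Its coefficient of $x^{(a-1)(n+\nu)+n-j}$ is $\mathbf A_a\mathbf B'_j$. Back substitution gives every $\mathbf A_a\mathbf B_j^{(\theta)}$.

*Security and privacy.* At any $T$ workers, the masks of the shares and of the queries enter through invertible scaled Vandermonde matrices. These shares and queries are thus jointly uniform for every $\mathbf A$ and $\theta$. This proves Theorem 4. ∎

## VII. Comparison with Related Works

Table I lists query lengths in bits. Its lower bounds assume $V\ge2\tau+2$ and omit the term $-\log N$.

**Table I. Query length per worker.**

| Setting | Interference dimension | Achieved | Lower bound |
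|---|---|---|---|
| $T=1$ | $1$ | $V\log q$ [2]–[5] | none proved here |
| $T\ge2$, SMM-based | $T$ | $VL\log q$ [1] | $VL/4$ |
| $T\ge2$, polynomially aligned, $k\le T-1$ | $T+k-1$ | $(VL/k)\log q$ for $k=p$ [6] | $\Omega(L)$ for fixed $T$; $\Omega(VL/k)$ if $N\ge T+2kVL$ |
| $T\ge2$, $p=1$ | $2T-1$ | $2V\lceil\sqrt L\rceil\log q$ (Theorem 4) | none proved here |

The Lagrange strategy of [1] sends $VR$ elements, where $R\ge L$ is the rank of the bilinear algorithm used. The master can combine them into $VL$ coefficients, which gives the second row. The last bound in the third row is Theorem 3 with $D=\Lambda$.

The first two rows show that the factor $L$ is caused by collusion. It cannot follow from an argument that also holds for $T=1$, such as the two-query bounds of [9]–[11]. Our proof uses the privacy of pairs to join two workers' vectors by a line.

For $m=p=1$, the threshold of [1] is $2n+2T-1$. Under the hypotheses of Corollary 2, every bilinear PSMM strategy with this threshold needs $\Omega(Vn)-\log N$ query bits. By Theorem 4, waiting for $T-1$ more workers reduces the query to $O(V\sqrt n)$ elements. Waiting for $O(T\log n)$ more reduces it to $O(V\log n)$ elements.

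## VIII. Conclusion

For $T\ge2$ and $V\ge2\tau+2$, strategies built on an SMM encoding with $T$ masks need a constant fraction of a query bit per library block, up to an additive $\log N$. For polynomially aligned interference, the linear dependence on $L$ lasts through $2T-2$ dimensions and can fail at $2T-1$.

Two gaps remain. For $N=O(L)$, Theorem 1 and the strategies of [1] differ by a factor of order $\log L$. For $T<\nu\le2T-2$, we obtain the full factor $V$ only when $N$ is large. Our bounds also do not address statistical privacy, or workers that form several combinations of the library.

## Appendix: Proof of Corollary 2

Since $K\ge9$ and $K>T$, we have $N\ge K^2\ge8K+T$. It remains to show that the strategy is $T$-aligned.

Fix $\theta$ and all secret coefficients. Let $\nu$ be the rank of the vectors $\mathbf g_i$ outside segment $\theta$. The decoding identities remain valid when all blocks and masks are scalars. Let $F,G\subseteq\mathbb F_q^N$ be the resulting codes of the words $(\widetilde A_i)_i$ and $(\widetilde B_i)_i$. Let $F_0\subseteq F$ consist of the words with $\mathbf A=0$. By R2, $\dim G=L+\nu$. Each share is nonzero and secure, so $F_0$ has full support. Write $FG$ for the span of the coordinatewise products.

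*Step 1: $\dim FG\le K$.* Decoding is a nonzero linear map on $FG$. It depends on some coordinate of an information set of $FG$. The other $\dim FG-1$ workers of that set therefore cannot decode.

*Step 2: if $|\mathcal W|\ge K$, then $\dim F_0|_{\mathcal W}\ge T$ and $\dim F|_{\mathcal W}\ge mp+T$.* By correctness, a word of $F$ that vanishes on $\mathcal W$ has $\mathbf A=0$. So the second inequality follows from the first.

Suppose $F_0|_{\mathcal W}$ had an information set $\mathcal J$ with $|\mathcal J|<T$. By security, some word $\mathbf f$ with $\mathbf A\ne0$ vanishes on $\mathcal J$. It is nonzero at some $j\in\mathcal W$. By security again, some word $\mathbf f'$ with the same $\mathbf A$ vanishes on $\mathcal J\cup\{j\}$. Then $\mathbf f-\mathbf f'\in F_0$ vanishes on $\mathcal J$ but not at $j$, a contradiction.

*Step 3: a product bound.* Take a systematic basis of $G$ with information set $\mathcal J$. As $F_0$ has full support, $F_0G$ projects onto $\mathbb F_q^{\mathcal J}$. In particular, $\dim G\le K$.

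By R2, the support of $G$ has size at least $N-K+1>K(K-1)$. Hence some basis word $\mathbf w$ has a support $\mathcal W$ of size at least $K$. This word vanishes on $\dim G-1$ coordinates of $\mathcal J$. For $F'\in\{F,F_0\}$, the projection of $F'G$ to those coordinates is onto, and its kernel contains $F'\mathbf w$. Therefore
$$\dim F'G\ \ge\ \dim F'|_{\mathcal W}+L+\nu-1.$$

If $m=n=1$, take $F'=F$ to obtain $K\ge2L+T+\nu-1$. If $m=p=1$, decoding maps $FG$ onto $\mathbb F_q^L$ and kills $F_0G$. Then
$$K\ \ge\ L+\dim F_0G\ \ge\ 2L+T+\nu-1.$$
In both cases, $K=2L+2T-1$ forces $\nu\le T$. ∎
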